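# The Cost of Localizing a Gaussian Scale Mixture for Spatial Extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian field multiplied by a single random scale, as in the HOT model, is dependent at all distances. A spatially varying scale, as in the SHOT model, removes long-range extremal dependence but also changes the model at short range. We ask whether this change is necessary. For the planar HOT model with Matérn correlation and no nugget, it is not. For every $\ell$, we construct a stationary isotropic field whose positive part has exactly the distribution of the HOT positive part on every set of diameter at most $\ell$, and is independent on any two such sets more than a finite distance $L$ apart. The smallest possible range satisfies $\log L\sim\pi\theta\ell^2/4$ as $\ell\to\infty$, where $\theta$ is the persistence exponent of the Gaussian field. For a Pareto scale, the same rate holds if we require only equal limiting upper tails at short range and asymptotic independence at long range. With a nugget, no field indexed by the whole plane meets either requirement. Finally, we consider SHOT models with Pareto shocks, a fixed Gaussian factor and basis supports of diameter at most $2\phi$. As $\phi\to\infty$, their least average loss of tail correlation at a fixed distance is asymptotic to an explicit multiple of $\phi^{-2}$. With dense knots, a squared Bessel kernel attains this loss, and the usual Wendland kernel loses about 66% more.

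**Keywords:** Asymptotic independence; Extremal-$t$ process; Finite-range dependence; Gaussian scale mixture; Persistence exponent; Spatial extremes.

## 1 Introduction

A storm can flood a whole catchment and leave a distant one untouched. A model for rainfall extremes over a country must therefore meet two requirements: (i) it should describe joint extremes within each small region accurately; and (ii) it should let remote regions behave independently. The second is usually assessed through the tail correlation
$$\chi(s,t)=\lim_{u\to1}\Pr\{F_s(X(s))>u\mid F_t(X(t))>u\},$$
where $F_s$ is the distribution function of $X(s)$. Two sites are asymptotically dependent (AD) if $\chi>0$, and asymptotically independent (AI) if $\chi=0$.

The HOT model of Huser, Opitz and Thibaud (2017) addresses the first requirement. It multiplies a Gaussian field by one random scale, and for a Pareto scale its extremes are those of the extremal-$t$ process (Opitz, 2013). The common scale violates the second requirement.

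Two kinds of remedy are in use. The first cuts a process off at a random boundary, through random sets (Schlather, 2002; Davison and Gholamrezaee, 2012) or random partitions (Morris et al., 2017). The second lets the scale vary gradually. The SHOT model of Hazra, Huser and Bolin (2021) attaches independent shocks to compactly supported basis functions, and related models are developed by Majumder et al. (2024) and Shi et al. (2024); see Shi et al. (2026) for a recent account. These papers derive the properties of particular constructions. We know of no work asking whether the short-range model can be left intact, or how little it must change.

For Gaussian fields, the corresponding question has a simple answer. Cut-off embedding preserves a Matérn covariance up to distance $\ell$ and makes it vanish beyond a distance of order $\ell$, for large $\ell$ (Gneiting et al., 2006; Bachmayr et al., 2018). A scale mixture seems to allow nothing similar. If every small region has a common scale, overlapping regions should pass that scale across the whole plane.

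This argument has a gap: the upper tail does not reveal the scale where the Gaussian factor is negative. We determine how far the gap can be exploited for Matérn correlations.

(i) Without a nugget, the positive part of the HOT model can be reproduced exactly on all sets of diameter at most $\ell$ by a field with a finite range of dependence.

(ii) The smallest such range is $\exp\{(\pi\theta/4+o(1))\ell^2\}$ as $\ell\to\infty$. The lower bound covers all random fields on the plane. For a Pareto scale, it also covers fields that only match the limiting local tails and are only AI at long range. With a nugget, no finite range is possible.

(iii) For SHOT models with Pareto shocks and a fixed Gaussian factor, we find the least average loss of tail correlation at a fixed distance, asymptotically for large supports, and a kernel attaining it.

The closest antecedent of (i) is due to Benjamini, Gurel-Gurevich and Peled (2012, Theorem 19). They show that $k$-wise independent percolation can have no infinite cluster at any density below one. Like them, we use a linear code, here the random polynomials of Joffe (1974). Our problem also requires exact local laws for a correlated field in continuous space, uniformly bounded clusters, and the optimal exponent for their size. The kernel in (iii) is known as the minimizer of Fisher information on a ball (Bickel, 1981), and its square root solves a related problem for compactly supported covariances (Ehm et al., 2004).

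Section 2.1 states the problem, §2.2 gives the construction, and §2.3 presents the results. Section 3 discusses their scope. All proofs are in the Supplementary Material that follows it.

## 2 Modeling

### 2.1 HOT and SHOT models: the localization problem

Let $Z=\sqrt r\,Z_0+\sqrt{1-r}\,\eta$ on $\mathbb R^2$, with $r\in(0,1]$. Here $Z_0$ is a continuous standard Gaussian field with Matérn spectral density
$$f(\omega)\propto(\psi^{-2}+\|\omega\|^2)^{-\nu-1},\qquad \psi,\nu>0,$$
and the $\eta(s)$ are independent standard normal variables, independent of $Z_0$. There is a nugget when $r<1$. The correlation function $\rho$ of $Z$ is nonnegative.

The HOT process is $W(s)=RZ(s)$, where $R$ is independent of $Z$ and has the distribution $F_{\beta,\gamma}$ given by
$$\Pr(R>x)=\exp\{-\gamma(x^\beta-1)/\beta\},\qquad x\ge1,\quad \beta\ge0,\quad\gamma>0.$$
For $\beta=0$, this is read as $x^{-\gamma}$. In that case the SHOT process is
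$$X(s)=Z(s)\sum_kB_k(s)^{1/\gamma}R_k^*,\tag{1}$$
where the $R_k^*$ are independent copies of $R$, independent of $Z$. We allow any countable family of measurable functions $B_k\ge0$ that sum to one, with finitely many nonzero at each site.

Write $x_+=\max(x,0)$. Observations of $W$ censored at or above the median depend only on $W_+$. Given $\ell>0$, call a set of diameter at most $\ell$ a *window*.

**Definition.** A random field $X$ on $\mathbb R^2$ is an *exact localization* with range $L$ if:

- (E1) $X_+$ and $W_+$ have the same distribution on every finite window;
- (E2) the restrictions of $X_+$ to any two finite windows more than $L$ apart are independent.

For $\beta=0$, it is a *tail localization* with range $L$ if, as $x\to\infty$:

- (T1) for every finite window $S$, the measure $x^\gamma\Pr\{(X_+(s)/x)_{s\in S}\in\cdot\}$ has the same vague limit on $[0,\infty]^S\setminus\{0\}$ as it does for $W$;
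- (T2) $x^\gamma\Pr\{X(s)>x,X(t)>x\}\to0$ whenever $\|s-t\|>L$.

Condition (T1) prescribes extremal-$t$ tails on windows, and (T2) is AI beyond $L$. Let $L_{\rm ex}(\ell)$ and $L_{\rm tail}(\ell)$ be the infima of the attainable ranges, with $\inf\emptyset=\infty$. When $\beta=0$, we have $L_{\rm tail}\le L_{\rm ex}$.

For $r=1$, define
$$p_\delta(A)=\Pr(Z\le-\delta\text{ on }A),\qquad \theta(\delta)=\lim_{a\to\infty}-a^{-2}\log p_\delta([0,a]^2).$$
The *persistence exponent* is $\theta=\theta(0)$. Lemma S1 shows that it exists and lies in $(0,\infty)$.

### 2.2 An exact localization: a scale mixture with hidden boundaries

#### 2.2.1 General construction

Assume $r=1$. We construct $\tilde X(s)=\tilde R(s)\tilde Z(s)$. The field $\tilde Z$ has the law of $Z$ on each window, but it is negative along thick closed curves that surround every site. The scale $\tilde R$ changes only across these curves, so no window contains positive values with two different scales.

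Fix an integer $n\ge1$ and numbers $\alpha\in(0,1)$ and $\delta>0$. Throughout §2.2, $\ell$ is sufficiently large given these values.

#### 2.2.2 Construction of $\tilde Z(\cdot)$

We first represent the local law of $Z$ as a sum of independent, compactly supported fields. Choose smooth functions $\zeta_1,\zeta_2\ge0$, positive exactly on $(0,1+\alpha)^2$ and $(0,4)^2$ respectively, with $\sum_{c\in\mathbb Z^2}\zeta_j(x-c)^2=1$. Let $\zeta_0$ be smooth, even, equal to one on the unit disc, and compactly supported in the open disc of radius two. Put
$$H_1(x,y)=\sum_c\zeta_1(nx-c)\zeta_1(ny-c),\qquad H_2(x,y)=\sum_c\zeta_2(x-c)\zeta_2(y-c).$$
Since $H_2>0$ for $\|x-y\|\le2$, the function $H_3(x,y)=\zeta_0(x-y)/H_2(x,y)$, extended by zero, is smooth. Define
$$\Gamma(s,t)=H_3(s/\ell,t/\ell)\,\{1-(1-\epsilon)H_1(s/\ell,t/\ell)\}\,\rho(s-t).\tag{2}$$
Section S2 shows that $\Gamma$ is the covariance of a continuous Gaussian field for a suitable $\epsilon$ of order $1/\ell$.

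Take independent centered Gaussian fields $G_c$ and $G_c'$, $c\in\mathbb Z^2$, with covariances $\rho$ and $\Gamma$. The *fine* and *coarse pieces* are, respectively,
$$\sqrt{1-\epsilon}\;\zeta_1(ns/\ell-c)G_c(s)\qquad\text{and}\qquad\zeta_2(s/\ell-c)G_c'(s).$$
Their supports are squares of sides $(1+\alpha)\ell/n$ and $4\ell$. Call a fine piece *good* if $G_c\le-\delta$ on its support, and a coarse piece good if $G_c'\le\delta/8$ on its support. Section S2 verifies three facts:

- (P1) The sum of all pieces has the law of $Z$ on every window.
- (P2) Each piece is good with probability at least $q=p_\delta([0,(1+\alpha)\ell/n]^2)$.
- (P3) The sum is negative at $s$ if all pieces whose supports contain $s$ are good.

We now make the pieces dependent in a way that no window can detect. Give two pieces the same *color* if their supports are translates of each other by an element of $6\ell\mathbb Z^2$. There are $36(n^2+1)$ colors, and pieces meeting a common window have distinct colors.

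Let $Q$ be the power of two with $4/q\le Q<8/q$. Since $Q\to\infty$ with $\ell$, we may identify the colors with distinct elements of the finite field $\mathbb F_Q$. Write $a_i$ for the color of piece $i$. Set
$$m=\lfloor\pi(n+6)^2/4\rfloor+36,\qquad N=Q^m,\qquad b=12\ell(N+1),\tag{3}$$
and list the polynomials over $\mathbb F_Q$ of degree less than $m$ as $P_1,\dots,P_N$.

To each $z\in2b\mathbb Z^2$, attach the *block* $z+[-2b,2b)^2$ and the square *rings*
$$\{s:\|s-z\|_\infty=b+12\ell j\},\qquad j=1,\dots,N.$$
A piece belongs to the four blocks that contain the lower left corner of its support. It *touches* a ring if its support comes within distance $\ell$ of that ring. Its whole support is then within sup-norm distance $5\ell$ of the ring. Hence it belongs to that ring's block and touches no other ring of that block.

Draw independent indices $I_z$, uniform on $\{1,\dots,N\}$, and call ring $I_z$ of block $z$ *active*. For each piece $i$ belonging to block $z$, set
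$$\xi_{z,i}=\begin{cases}P_{I_z}(a_i)-P_j(a_i)&\text{if $i$ touches ring $j$ of block $z$},\\ P_{I_z}(a_i)&\text{if $i$ touches no ring of block $z$}.\end{cases}\tag{4}$$
A piece is *marked* if at least one of its four values $\xi_{z,i}$ is zero. This has probability $q_0=1-(1-1/Q)^4\le q$.

Let $\mu_i$ be the law of piece $i$, and let $\mu_i^1$ be its law conditional on being good. By (P2),
$$\mu_i^0=(\mu_i-q_0\mu_i^1)/(1-q_0)$$
is a probability measure. Draw $U_i^0\sim\mu_i^0$ and $U_i^1\sim\mu_i^1$, independently of each other, across pieces, and of the $I_z$. Define
$$\tilde Z=\sum_{i\text{ marked}}U_i^1+\sum_{i\text{ unmarked}}U_i^0.$$

#### 2.2.3 Construction of $\tilde R(\cdot)$

Every site lies strictly inside at least one active ring, and inside only finitely many. Let $z(s)$ be the lexicographically first center among these rings. Draw $R_z^*\sim F_{\beta,\gamma}$, independently of each other and of all previous variables, and set
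$$\tilde R(s)=R^*_{z(s)}.$$
This is a SHOT scale with the indicator basis $B_z(s)=\mathbb I\{z(s)=z\}$. Unlike in (1), the basis is random and is coupled to the field that it multiplies.

### 2.3 Model properties

We first state what the construction achieves.

**Proposition 1.** *Let $r=1$, fix $n,\alpha,\delta$, and let $\ell$ be sufficiently large.*

*(a) The field $\tilde X$ satisfies (E1), and its restrictions to any two sets more than $7b$ apart are independent.*

*(b) Let $O$ be a uniformly distributed orthogonal matrix and let $V$ be uniform on $[0,2b)^2$, with $O,V,\tilde X$ independent. Then $s\mapsto\tilde X(Os+V)$ is a stationary isotropic exact localization with range $7b$.*

The proof is in §S3. Data from a single window, censored at or above the median, thus cannot distinguish this field from the HOT model, whatever the sample size. The next result limits every possible construction.

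**Proposition 2.** *Let $r\in(0,1]$, $\ell>0$ and $\tau=\min(1,\ell/2)$. Let $D$ be an open disc of diameter $\ell-\tau$, and put $p=\Pr(Z\le0\text{ on }D\cap\mathbb Q^2)$. If there is an exact localization with range $L$, or if $\beta=0$ and there is a tail localization with range $L$, then*
$$\lceil(L+\ell)/\tau\rceil\;p\ge1/4.$$

The proof, in §S4, assumes neither stationarity nor any regularity of the competing field. The two propositions give matching exponents.

**Theorem 3.** *Fix $\psi,\nu,\gamma>0$ and $\beta\ge0$.*

*(a) If $r=1$, then $L_{\rm ex}(\ell)<\infty$ for every $\ell>0$, and*
$$\lim_{\ell\to\infty}\frac{\log L_{\rm ex}(\ell)}{\ell^2}=\frac{\pi\theta}{4}.$$
*The same holds if only stationary isotropic fields are allowed.*

*(b) If $r<1$, then $L_{\rm ex}(\ell)=\infty$ for every $\ell>0$.*

*When $\beta=0$, both statements also hold for $L_{\rm tail}$.*

The proof is at the end of §S4. On the logarithmic scale, the optimal range is the reciprocal of the probability that $Z$ is negative on a disc of diameter $\ell$. In particular, a field with exact local extremal-$t$ tails cannot be AI beyond a distance polynomial in $\ell$, for large $\ell$.

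We next ask how much the SHOT model itself must change at short range. Take $\beta=0$, fix a distance $h>0$, and let $\varrho\in[0,1)$ and $\chi_W$ be the Gaussian correlation and the HOT tail correlation at that distance. Let $\mathcal B_\phi$ be the class of bases in (1) for which every set $\{B_k>0\}$ has diameter at most $2\phi$. These are exactly the bases that give AI beyond $2\phi$. With $v$ uniform on the circle of radius $h$, define the average loss
$$\Delta(B)=\liminf_{T\to\infty}\frac1{4T^2}\int_{[-T,T]^2}{\rm E}_v\{\chi_W-\chi_X(s,s+v)\}\,{\rm d}s.$$
Let $j_0\approx2.405$ be the first positive zero of the Bessel function $J_0$. Writing $t_{\gamma+1}$ for the Student density with $\gamma+1$ degrees of freedom, put
$$\kappa=\frac1\gamma\sqrt{\frac{\gamma+1}{1-\varrho^2}}\;\,t_{\gamma+1}\!\left(\sqrt{\frac{(\gamma+1)(1-\varrho)}{1+\varrho}}\right).$$

**Theorem 4.** *Let $\beta=0$, and fix $\gamma$, $h$ and the field $Z$, with or without a nugget.*

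*(a) As $\phi\to\infty$,*
$$\inf_{B\in\mathcal B_\phi}\Delta(B)\sim\kappa j_0^2h^2/\phi^2.$$

*(b) Let $u$ be Lipschitz, positive on the open unit disc and zero elsewhere. Let $B^{\phi,a}$ consist of the kernels $u\{(s-k)/\phi\}^2$, $k\in a\mathbb Z^2$, rescaled to sum to one. Then*
$$\lim_{\phi\to\infty}\lim_{a\to0}\phi^2\Delta(B^{\phi,a})=\kappa h^2\,\|\nabla u\|_2^2/\|u\|_2^2.$$
*The choice $u(x)=J_0(j_0\|x\|)$ on the unit disc attains the constant in (a).*

*(c) If $B\in\mathcal B_\phi$ consists of indicator functions, then $\Delta(B)\ge\chi_Wh/(2\phi+h)$.*

The proof is in §S5. Gradual transitions between shocks therefore lose order $\phi^{-2}$, whereas a fixed partition loses at least order $\phi^{-1}$. For the Wendland profile $(1-x)_+^6(35x^2+18x+3)$ used by Hazra et al. (2021), the quotient in (b) is
$$4704\int_0^1\frac{x^3(1-x)^4(5x+1)^2}{35x^2+18x+3}\,{\rm d}x\approx9.59,$$
compared with the optimum $j_0^2\approx5.78$.

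## 3 Discussion

Without a nugget, the long-range dependence of the HOT model is not forced by its local upper tail, because changes of scale can be hidden where the field is negative. The range needed is exponential in the area of the window. The construction is therefore an existence result, and we do not propose it for data analysis. Its practical message is that localization at realistic distances must alter the local model, and Theorem 4 shows how to keep one such alteration small.

Two limitations remain. First, Proposition 2 uses sites that are arbitrarily close together. We have not determined the optimal range on a fixed grid, where the lower bound and the nugget obstruction need not hold. Second, Theorem 4 is asymptotic and keeps the Gaussian factor fixed. Refitting its correlation may offset part of the pairwise loss, so the benefit of the Bessel kernel in fitted models remains to be assessed.

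## Supplementary Material

For symmetric kernels, $A\preceq B$ means that $B-A$ is positive semidefinite. We use the following classical results.

- **Slepian (1962).** For a centered Gaussian vector with nonnegative correlations, the probability that all coordinates are at most a given level is at least the product of the corresponding probabilities for two groups of coordinates covering the vector.
- **Prékopa (1973).** The Gaussian measure of a translate of a convex set is a log-concave function of the translation.
- **Anderson (1955).** Decreasing the covariance of a centered Gaussian vector in the order $\preceq$ does not decrease the probability of a symmetric convex set.
- **Isodiametric inequality.** A planar set of diameter $d$ has area at most $\pi d^2/4$.
- **Faber–Krahn inequality.** If $u\in H^1(\mathbb R^2)$ vanishes outside a set of area $A<\infty$, then $\|\nabla u\|_2^2\ge\pi j_0^2\|u\|_2^2/A$.

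The first three extend to continuous fields through countable dense sets of sites.

### S1 The persistence exponent

The following facts use standard arguments; see Feldheim et al. (2021) for a general theory on the line.

**Lemma S1.** *Let $r=1$. The limit $\theta(\delta)$ exists, is finite and is continuous in $\delta\in\mathbb R$, and $\theta>0$. For discs $D$ whose area $|D|$ tends to infinity, $-\log p_0(D)\ge\{\theta-o(1)\}|D|$.*

*Proof.* Slepian's inequality gives
$$p_\delta(A\cup A')\ge p_\delta(A)p_\delta(A').\tag{5}$$
By continuity of paths, $p_\delta$ is positive on small squares, and hence on all bounded sets. Covering large squares with copies of $[0,a]^2$ shows that the limit exists and equals $\inf_a\{-a^{-2}\log p_\delta([0,a]^2)\}$. By Prékopa's theorem, $\theta(\cdot)$ is a limit of convex functions. Being finite and convex on $\mathbb R$, it is continuous.

The correlation $\rho$ decays exponentially. On any $M$ points of a sufficiently coarse lattice, the correlation matrix therefore has its eigenvalues in $[2/3,4/3]$. The joint density is then at most $2^{M/2}$ times that of independent ${\rm N}(0,4/3)$ variables. The negative orthant has probability at most $2^{-M/2}$, so $\theta>0$.

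Finally, inscribe $D$ in a square $A$ of side $d$. For fixed $a$, cover $A\setminus D$ by $(|A|-|D|)/a^2+O(d)$ squares of side $a$. By (5),
$$-\log p_0(D)\ge-\log p_0(A)+\{(|A|-|D|)/a^2+O(d)\}\log p_0([0,a]^2).$$
Divide by $d^2$, let $d\to\infty$, and then let $a\to\infty$. ∎

### S2 Proof of (P1)–(P3)

The next lemma is a nonstationary version of the spectral estimates used in covariance tapering (Furrer et al., 2006). The use of a partition of unity by squares is borrowed from the IMS localization formula (Simon, 1983).

**Lemma S2.** *Let $r=1$. Let $H(x,y)$ be real, smooth and symmetric, with $H(x,x)=1$. Suppose that $H$ vanishes for large $\|x-y\|$ and that $H(x+j,y+j)=H(x,y)$ for $j\in\mathbb Z^2$. Then there is a constant $C$ such that, for $\ell\ge1$,*
$$(1-C/\ell)\rho(s-t)\preceq H(s/\ell,t/\ell)\rho(s-t)\preceq(1+C/\ell)\rho(s-t).$$

*Proof.* Take a Fourier series in $y$ and a Fourier transform in $x-y$ to write
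$$H(x,y)=\sum_{j\in\mathbb Z^2}e^{2\pi{\rm i}j\cdot y}\int c_j(\xi)e^{{\rm i}\xi\cdot(x-y)}\,{\rm d}\xi.$$
The coefficients decay faster than every power of $\|j\|+\|\xi\|$, and $\int c_j=\mathbb I(j=0)$. For finitely many real weights $w_s$, put $\hat w(\omega)=\sum_sw_se^{{\rm i}\omega\cdot s}$. Then
$$\sum_{s,t}w_sw_tH(s/\ell,t/\ell)\rho(s-t)=\sum_j\int\hat w(\omega)\,\overline{\hat w(\omega-2\pi j/\ell)}\,f_j(\omega)\,{\rm d}\omega,$$
where $f_j(\omega)=\int c_j(\xi)f(\omega-\xi/\ell)\,{\rm d}\xi$.

The Matérn density satisfies $\|\nabla f\|\le Cf$ and $f(\omega+v)\le C(1+\|v\|)^{2\nu+2}f(\omega)$. Together with the decay of the coefficients, these bounds give
$$|f_j(\omega)-\mathbb I(j=0)f(\omega)|\le C\ell^{-1}(1+\|j\|)^{-3}\{f(\omega)f(\omega-2\pi j/\ell)\}^{1/2}.$$
Apply the Cauchy–Schwarz inequality and sum over $j$. The quadratic form differs from $\int|\hat w|^2f=\sum_{s,t}w_sw_t\rho(s-t)$ by at most $C/\ell$ times this quantity. ∎

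Both $H_3$ and $H_3H_1$ satisfy the lemma, with a common constant $C$. Taking $\epsilon=2C/\ell$ in (2) gives, for large $\ell$,
$$0\preceq\Gamma\preceq2\epsilon\rho.\tag{6}$$
Thus $\Gamma$ is a covariance. Its increment variances are bounded by a multiple of those of $Z$, so $G'_c$ has a continuous version.

With each $H_j$ evaluated at $(s/\ell,t/\ell)$, the sum of the pieces has covariance $(1-\epsilon)H_1\rho+H_2\Gamma$. If $\|s-t\|\le\ell$, then $H_2H_3=1$ and this covariance equals $\rho$. This proves (P1).

A fine piece is good with probability $q\le1/2$. By (6) and Anderson's inequality, a coarse piece is good with probability at least
$$\Pr\Big\{\sqrt{2\epsilon}\sup_{[0,4\ell]^2}|Z|\le\delta/8\Big\}.$$
Gaussian concentration on unit squares and a union bound show that the supremum is $O_p(\sqrt{\log\ell})$. The displayed probability tends to one, which proves (P2).

Since $0\le\zeta_1\le1$, we have $\sum_c\zeta_1(x-c)\ge1$. At most 16 translates of $\zeta_2$ are nonzero at a point, so $\sum_c\zeta_2(x-c)\le4$ by Cauchy–Schwarz. A sum of good pieces is therefore at most $-\delta\sqrt{1-\epsilon}+\delta/2$, which is negative for large $\ell$. This proves (P3). ∎

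### S3 Proof of Proposition 1

*Local law of $\tilde Z$.* Fix a window. The supports of the fine pieces meeting it have a union of diameter at most $\ell(1+6/n)$. Each support contains its own lattice cell of area $(\ell/n)^2$. By the isodiametric inequality, there are at most $\pi(n+6)^2/4$ such pieces. At most 36 coarse pieces meet the window, since their colors are distinct. In total, at most $m$ pieces meet it.

By Lagrange interpolation, the values of a uniform polynomial of degree less than $m$ at $m$ or fewer distinct points are independent and uniform. The terms subtracted in (4) are deterministic, and different blocks use independent polynomials. Hence all the values $\xi_{z,i}$ of the pieces meeting the window are independent and uniform.

The marks of these pieces are therefore independent, each with probability $q_0$. It follows that the corresponding summands of $\tilde Z$ are independent with laws $\mu_i$. By (P1), $\tilde Z$ has the law of $Z$ on the window.

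*Local law of $\tilde X_+$.* By (4), every piece touching an active ring is marked, and so is good. By (P3), $\tilde Z<0$ within distance $\ell$ of every active ring.

Suppose that $\|s-t\|\le\ell$ and $z(s)\ne z(t)$. Some active ring has exactly one of the two sites strictly inside it, so it meets the segment joining them. Hence $\tilde Z(s)<0$. All sites of a window at which $\tilde Z>0$ thus share one value of $z(s)$.

Condition on every variable except the $R_z^*$. On the window, $\tilde X_+$ is then $\tilde Z_+$ times a single variable with law $F_{\beta,\gamma}$. This proves (E1).

*Range.* Locate $(U_i^0,U_i^1)$ at the lower left corner of the support of piece $i$, and $(I_z,R_z^*)$ at $z$. These variables are independent, and $\tilde X(s)$ depends only on those within sup-norm distance $2b+4\ell$ of $s$. As $b\ge24\ell$, we have $\sqrt2(4b+8\ell)<7b$. This completes (a).

*Invariance.* Since $2b$ is a multiple of $6\ell$, the law of $\tilde X$ is invariant under translations by $2b\mathbb Z^2$. The randomized field is therefore stationary and isotropic. Given $(O,V)$, its positive part has the law of $W_+$ on each window, and the product of two such laws on two windows more than $7b$ apart. These laws do not depend on $(O,V)$, which proves (b). ∎

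### S4 Proofs of Proposition 2 and Theorem 3

We first show that the scale can be read off near any positive value.

**Lemma S3.** *For $s\in\mathbb Q^2$, put $s_i=s+(1/i,0)$. There is a measurable function $\sigma_s$ of $y\in[0,\infty)^{\mathbb Q^2}$, depending only on the tail of the sequence $(y(s_i))$, such that, almost surely on $\{Z(s)>0\}$, we have $\sigma_s(aZ_+)=a$ for all $a>0$.*

*Proof.* If $r<1$, take
$$\sigma_s(y)=\limsup_{i\to\infty}y(s_i)/\sqrt{2(1-r)\log i}.$$
This works because $Z_0(s_i)$ converges and $\limsup_i\eta(s_i)/\sqrt{2\log i}=1$ almost surely.

If $r=1$, the covariance is strictly positive definite. For each $k$, Gram–Schmidt orthogonalization gives linear forms $e_{k,1},e_{k,2},\dots$ in the coordinates $s_k,s_{k+1},\dots$ such that the $e_{k,j}(Z)$, $j\ge1$, are independent standard normal. Put
$$\sigma_s(y)^2=\limsup_{k\to\infty}\limsup_{M\to\infty}\frac1M\sum_{j=1}^Me_{k,j}(y)^2.$$
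On $\{Z(s)>0\}$, continuity gives $Z_+(s_i)=Z(s_i)$ for all large $i$. The strong law of large numbers completes the proof. ∎

*Proof of Proposition 2.* We treat both kinds of localization through two measures $\Lambda$ and $\Lambda_0$ on $[0,\infty)^{\mathbb Q^2}$, where
$$\Lambda_0=\int\Pr(aZ_+\in\cdot)\,F({\rm d}a).$$

For an exact localization, take $F=F_{\beta,\gamma}$ and let $\Lambda$ be the law of $X_+$.

For a tail localization, take $F({\rm d}a)=\gamma a^{-\gamma-1}{\rm d}a$ on $(0,\infty)$. The projections of $\Lambda_0$ are then the limits in (T1). Consider the measures $x^\gamma\Pr(X_+/x\in\cdot)$ on the locally compact, second countable space $[0,\infty]^{\mathbb Q^2}\setminus\{0\}$. Each compact set is covered by finitely many sets $\{y(s)>c\}$ with $c>0$, whose masses remain bounded by (T1). There is thus a vague limit $\Lambda$ along some sequence $x\to\infty$.

By (T1), this limit puts no mass on infinite coordinates, and its projection onto each finite window agrees with that of $\Lambda_0$ away from zero. Applying (T2) to the open sets $\{y(s)>c,\,y(t)>c\}$ and letting $c\downarrow0$ gives
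$$\Lambda\{y(s)>0,\ y(t)>0\}=0\qquad\text{if }\|s-t\|>L.\tag{7}$$

In both cases, $\Lambda$ and $\Lambda_0$ agree on every event that depends only on the coordinates in one window and requires one of them to be positive. Indeed, for $s$ in the window, their restrictions to $\{y(s)>c\}$ are finite and agree on cylinder sets from that window. Countably many such sets cover the event.

Choose $a_0$ with $F\{(a_0,\infty)\}=1/2$. Let $D_i$ be the open disc of diameter $\ell-\tau$ centered at $(i\tau,0)$, so that $D_i\cup D_{i+1}$ is a window. The probability $p$ is the same for every $D_i$: it equals $p_0(D)$ if $r=1$, and zero if $r<1$. Define
$$E_i=\{y(s)>0\text{ and }\sigma_s(y)>a_0\text{ for some }s\in D_i\cap\mathbb Q^2\}.$$
Because $D_i$ is open, $E_i$ depends only on coordinates in $D_i$. By Lemma S3, up to a null set, $aZ_+\in E_i$ exactly when $a>a_0$ and $Z$ is positive somewhere on $D_i\cap\mathbb Q^2$. Hence
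$$\Lambda(E_i)=(1-p)/2,\qquad\Lambda(E_i\setminus E_{i+1})\le p/2.$$

Let $M=\lceil(L+\ell)/\tau\rceil$. The discs $D_0$ and $D_M$ are more than $L$ apart. Thus $\Lambda(E_0\cap E_M)$ equals $\Lambda(E_0)^2$ under (E2), and zero under (7). In either case it is at most $\Lambda(E_0)/2$. Since $p\le1/2$,
$$\frac18\le\Lambda(E_0\setminus E_M)\le\sum_{i=0}^{M-1}\Lambda(E_i\setminus E_{i+1})\le\frac{Mp}2.\qquad∎$$

*Proof of Theorem 3.* If $r<1$, then $p=0$, and Proposition 2 excludes every finite range.

Let $r=1$. For $\ell\ge2$, Proposition 2 gives $L\ge1/(4p)-\ell-1$ for either kind of localization. By Lemma S1,
$$\log L\ge\{\pi\theta/4-o(1)\}\ell^2.$$
Conversely, Proposition 1 supplies a stationary isotropic exact localization with range $7b$. By (3) and the choice of $Q$,
$$\lim_{\ell\to\infty}\ell^{-2}\log(7b)=\frac m{n^2}(1+\alpha)^2\theta(\delta).$$
Let $n\to\infty$ and $\alpha,\delta\downarrow0$. The right side tends to $\pi\theta/4$, by continuity of $\theta(\cdot)$. When $\beta=0$, exact localizations are tail localizations, so the upper bound applies to both. Finiteness for every $\ell$ follows because a localization for one window diameter also serves for all smaller ones. ∎

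### S5 Proof of Theorem 4

*The loss as a sum over basis functions.* For $\|s-t\|=h$, put
$$\Psi(x,y)={\rm E}\min\{xZ_+(s)^\gamma,\,yZ_+(t)^\gamma\}\big/{\rm E}Z_+(s)^\gamma.$$
Under the law tilted by $Z_+(s)^\gamma$, the variable $Z(s)^2$ is chi-squared with $\gamma+1$ degrees of freedom. Therefore, for $x,y>0$,
$$\partial_x\Psi(x,y)=\bar T_{\gamma+1}\left(\sqrt{\gamma+1}\;\frac{(x/y)^{1/\gamma}-\varrho}{\sqrt{1-\varrho^2}}\right),\tag{8}$$
where $\bar T_{\gamma+1}$ is the Student survival function. By the identity $\Psi=x\partial_x\Psi+y\partial_y\Psi$, Proposition 3 of Hazra et al. (2021) reads
$$\chi_X(s,t)=\sum_k\Psi\{B_k(s),B_k(t)\}.$$
In particular, $\chi_W=\Psi(1,1)$.

Let $d(x,y)=\chi_W(x+y)/2-\Psi(x,y)$, so that
$$\chi_W-\chi_X(s,t)=\sum_kd\{B_k(s),B_k(t)\}.$$
The function $d$ is continuous, convex, symmetric and homogeneous of degree one. It vanishes with its gradient at $(1,1)$, so it is nonnegative. By (8), $\partial_x^2d(1,1)=\kappa$. Consequently,
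$$\frac{d(x,y)}{(\sqrt x-\sqrt y)^2}\ \text{ is bounded for }x\ne y,\text{ and tends to }2\kappa\text{ as }x/y\to1.\tag{9}$$

Define $\mathcal E(g)={\rm E}_v\int d\{g(s),g(s+v)\}\,{\rm d}s$. For $B\in\mathcal B_\phi$ and $c\ge0$,
$$\mathcal E(B_k)\ge c\int B_k\ \text{ for all }k\quad\Longrightarrow\quad\Delta(B)\ge c.\tag{10}$$
To see this, retain the functions that are nonzero somewhere in $[-T',T']^2$, where $T'=T-2\phi-h$. Their loss integrands vanish outside $[-T,T]^2$, and their integrals sum to at least $4T'^2$.

*Lower bound in (a).* Let $g\ge0$ have integral one and vanish outside a set $A$ of diameter at most $2\phi$. All limits below are as $\phi\to\infty$, uniformly in $g$.

Let $K(x)\propto\exp(-\|x\|/\sqrt\phi)$ be a probability density, and put $w=(g*K)^{1/2}$. Jensen's inequality gives $\mathcal E(g)\ge\mathcal E(w^2)$. The function $\log w^2$ is Lipschitz with constant $\phi^{-1/2}$. Hence $w(s+v)/w(s)\to1$ uniformly, and $\|\nabla w\|_2^2\le1/(4\phi)$. By (9) and Plancherel's identity, with the unitary Fourier transform,
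$$\mathcal E(g)\ge\{4\kappa+o(1)\}\int\{1-J_0(h\|\omega\|)\}\,|\hat w(\omega)|^2\,{\rm d}\omega.$$
Let $w_0$ retain the frequencies $\|\omega\|\le\phi^{-1/4}$ of $w$. The gradient bound gives $\|w-w_0\|_2\to0$. Since $1-J_0\ge0$ and $1-J_0(x)\sim x^2/4$ at zero,
$$\mathcal E(g)\ge\{\kappa h^2+o(1)\}\|\nabla w_0\|_2^2.\tag{11}$$

Let $A'$ be the neighborhood of $A$ of radius $\phi^{3/4}$. The isodiametric inequality gives $|A'|\le\pi\phi^2\{1+o(1)\}$. The integral of $w^2$ outside $A'$ tends to zero, and so does that of $w_0^2$.

Fix a small $\lambda>0$ and put $w_1=(|w_0|-\lambda/\phi)_+$. Chebyshev's inequality outside $A'$ and the triangle inequality in $L^2(A')$ give
$$|\{w_1>0\}|\le\pi\phi^2\{1+o(1)\},\qquad\|w_1\|_2\ge1-\lambda\sqrt\pi-o(1).$$
By the Faber–Krahn inequality,
$$\|\nabla w_0\|_2^2\ge\|\nabla w_1\|_2^2\ge\{(1-\lambda\sqrt\pi)^2-o(1)\}\,j_0^2/\phi^2.$$
As $\lambda$ is arbitrary, (10) and (11) prove the lower bound.

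*Part (b) and the upper bound in (a).* Put $g(s)=u(s/\phi)^2$. As $a\to0$, the sums over knots are Riemann sums that converge uniformly in the site and in $v$. By homogeneity and continuity of $d$,
$$\lim_{a\to0}\Delta(B^{\phi,a})=\frac{\mathcal E(g)}{\int g}=\frac{{\rm E}_v\int d\{u(x)^2,u(x+v/\phi)^2\}\,{\rm d}x}{\|u\|_2^2}.$$
By (9), $\phi^2$ times the integrand is bounded and vanishes outside a fixed bounded set. It converges almost everywhere to $2\kappa\{v\cdot\nabla u(x)\}^2$. Dominated convergence and ${\rm E}_v(v\cdot\nabla u)^2=h^2\|\nabla u\|^2/2$ give the limit in (b).

The function $J_0(j_0\|x\|)$ is a Dirichlet eigenfunction of the unit disc with eigenvalue $j_0^2$. Its quotient is therefore $j_0^2$, which completes (a) and (b).

*Part (c).* Since $d(1,0)=\chi_W/2$, we have $\mathcal E(\mathbb I_A)=\tfrac12\chi_W{\rm E}_v|A\triangle(A-v)|$. Put $M=\lfloor2\phi/h\rfloor+1$. If $A$ has diameter at most $2\phi$, then $A$ and $A-Mv$ are disjoint, so
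$$2|A|=|A\triangle(A-Mv)|\le M\,|A\triangle(A-v)|.$$
Thus $\mathcal E(\mathbb I_A)\ge\chi_W|A|/M$, and (10) gives the result. ∎
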